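# Which New Treatments to Try? Two-Wave Policy Learning under the Law of Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who has piloted some treatments can run one more experimental wave before choosing a policy. A treatment is a bounded vector of $k$ prices, utility is markup times takeup, and the only shape restriction is the law of demand. I propose sampling new treatments in proportion to the volume of their slightly enlarged identified sets. For policy classes of finite VC dimension and any pilot no larger than the second wave, I bound regret in terms of the numbers of arms and subjects in each wave. No smoothness in prices or covariates is needed, although the estimated policy may lie outside the class. For revenue maximization and sufficiently rich classes, the bound is sharp up to one logarithmic factor. With $N$ subjects and enough arms, one wave then gives regret $N^{-1/(2k+1)}$, two waves give $N^{-1/(k+2)}$, and no sequential experiment improves on the latter exponent.

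## 1 Introduction

An experiment tests a few of the many treatments a decision maker could use. Higbee (2025) shows how shape restrictions bound the effects of the others, and how these bounds can guide the choice of a new treatment to *deploy*. This paper asks whether they can also tell us which new treatments to *try*, and how much trying them is worth.

I study this question for subsidies and prices, the subject of Higbee's application, and let the treatment be a vector of $k$ prices. An electrification program, for instance, may price the connection, the wiring and an appliance. Mean takeup is bounded and obeys the law of demand. It may jump as prices change, and it may depend on covariates in any way.

The proposed design is simple. The pilot confines takeup at each untested price vector to a polytope. Enlarge each polytope slightly, and draw the arms of the second wave with density proportional to its volume. The rule never refers to the objective. Nevertheless, Theorem 3.1 shows that it puts a guaranteed mass on near-optimal treatments for every admissible demand system.

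The main result is the resulting regret rate. Suppose wave $i$ has $N_i$ subjects and $J_i$ arms per covariate value, with $N_1\le N_2$ and $J_1\le J_2$. Suppose the policy class has VC dimension $V\le N_2$. Define

$$
h=1\wedge\Big[J_1^{-1/k}\vee (V/N_1)^{1/(k+2)}\Big],\qquad
r=\Big(\frac{h^{k-1}}{J_2}\Big)^{\frac1{2k-1}}\vee\Big(\frac{Vh^{k-1}}{N_2}\Big)^{\frac1{2k+1}}. \tag{1}
$$

Here $h$ is the resolution of the pilot, and $h=1$ when there is no pilot. The first term of $r$ is the cost of partial identification and the second is the cost of sampling error. I show that regret of order $r\log(e/r)$ is attainable by a policy that may lie outside the class. For revenue maximization with a class that is unrestricted on $V$ covariate values, no two-wave experiment has regret of smaller order than $r$.

In that case, three conclusions hold up to logarithms.

1. **Deploying new treatments does not improve the worst-case rate.** With a well-designed single wave, a policy confined to the experimental arms is already rate optimal.
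2. **Trying new treatments does, exactly when $k\ge2$.** A second wave cuts the number of arms needed for regret $\varepsilon$ from $\varepsilon^{-(2k-1)}$ to $\varepsilon^{-k}$. It cuts the number of subjects from $V\varepsilon^{-(2k+1)}$ to $V\varepsilon^{-(k+2)}$.
3. **Two waves are enough.** Redesigning the experiment after every subject gives no further improvement.

### 1.1 Related literature

The framework follows the work on statistical treatment rules by Manski (2004) and Kitagawa and Tetenov (2018). Higbee (2025) introduces untested treatments into it while holding the experiment fixed. His bound concerns regret in excess of the identification floor and requires a consistent first stage. The bounds here include the floor and require no first stage. Higbee (2026) designs a second wave for policy choice in parametric models. Bahamou, Besbes and Mouchtaki (2024) use worst-case bounds to select further experiments for a single price. The bounds on demand used below are of the revealed preference type studied by Varian (1982).

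The closest results on rates come from online pricing and contract design, without covariates. Kleinberg and Leighton (2003) treat one price. Zhu et al. (2023) construct a fixed list of order $\varepsilon^{-(2k-1)}$ contracts that always contains an $\varepsilon$-optimal one, which yields the one-wave upper bound in their setting. Lemma A.4 below is their rounding argument, and Theorem 4.2(ii) is a standard lower bound of the kind they prove. Ai, Simchi-Levi and Zhong (2026) obtain the optimal exponent for cumulative regret. They run stochastic approximation in the coordinates of Minty (1962), revising contracts as individual outcomes arrive. Lemma 3.2 uses the same coordinates. Relative to their work, the contribution here is that a *single* revision suffices for choosing a policy. I also determine the tradeoff between the two waves, count arms as well as subjects, and allow covariates.

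Three proof devices are borrowed. Pairing a small convex set with its large polar is used for polytope approximation by Arya, da Fonseca and Mount (2012). The averaging identity in Lemma A.5 is the transportation formula for enlargements of monotone operators (Burachik, Sagastizábal and Svaiter, 1999). The treatment of covariates adapts the information argument of Russo and Van Roy (2016), combined with the minimax theorem as in Bubeck et al. (2015).

Section 2 states the problem, Section 3 gives the design, and Section 4 gives the regret bounds. Section 5 discusses subsidies and contracts. Proofs are in the appendices.

## 2 Decision problem

### 2.1 General framework

A treatment is a price vector $d\in\mathcal D=[0,1]^k$. An individual has covariates $X$ and potential takeup $Y(d)\in[0,1]^k$, with joint distribution $P$. The decision maker's utility is

$$u(d,y)=(d-a)\cdot y,$$

where $a\in\mathcal D$ is a known vector of break-even prices. The case $a=0$ is revenue maximization. After rescaling, the baseline objective in Higbee's application has $k=1$ and $a=0$.

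Let $m_P(d,x)=E_P[Y(d)\mid X=x]$. The welfare of a policy $\pi:\mathcal X\to\mathcal D$ is

$$W_P(\pi)=E_P[(\pi(X)-a)\cdot m_P(\pi(X),X)].$$

Regret relative to a class $\Pi$ is $R_P(\hat\pi)=\sup_{\pi\in\Pi}W_P(\pi)-W_P(\hat\pi)$. The policy $\hat\pi$ need not belong to $\Pi$.

A *two-wave experiment* has $N_1+N_2$ independent subjects whose covariates are recorded at the outset.

- Treatments in the first wave, or pilot, depend on the covariates and an independent random seed.
- Treatments in the second wave may also depend on the pilot outcomes.
- In wave $i$, subjects with the same covariate value receive at most $J_i$ distinct treatments.

The policy $\hat\pi$ may depend on everything observed and may assign untested treatments. Write

$$\mathcal R=\inf\ \sup_P\ E_P[R_P(\hat\pi)].$$

The infimum is over experiments and estimators, and the supremum is over distributions satisfying Assumption 2.1 below.

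Throughout, $c$ and $C$ denote positive constants that depend only on $k$. The norm is Euclidean and $B$ is the closed unit ball. The usual measurability conditions are maintained.

### 2.2 Imposing shape restrictions

Let $\mathcal S$ be the set of Borel maps $m:\mathcal D\to[0,1]^k$ that obey the law of demand:

$$(m(d)-m(d'))\cdot(d-d')\le0\quad\text{for all }d,d'\in\mathcal D. \tag{2}$$

**Assumption 2.1.** $m_P(\cdot,x)\in\mathcal S$ for every $x$.

For $k=1$ this says that demand slopes down. For any $k$ it holds when individuals maximize quasilinear utility. The set $\mathcal S$ is convex. For $m\in\mathcal S$, write $v_m(d)=(d-a)\cdot m(d)$ and $v_m^*=\sup_d v_m(d)$, so that $|v_m|\le k$.

Suppose $m$ is known on a finite pilot support $\mathcal D_0=\{d_1,\dots,d_n\}$. At a new treatment $d$, restriction (2) confines $m(d)$ to

$$\{y\in[0,1]^k:(y-m(d_j))\cdot(d-d_j)\le0\text{ for all }j\}. \tag{3}$$

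Say that $\mathcal D_0$ has *mesh* $h$ if it meets every closed ellipsoid in $\mathcal D$ of volume at least $h^k$. Every nonempty support has mesh $1$. For every $n$, some support of at most $n$ points has mesh $C(\log(en)/n)^{1/k}$ (Appendix A.1).

## 3 Design of the second wave

This section holds the covariate value fixed and treats $h$ as a free parameter. Given estimates $\hat m(d_j)\in[0,1]^k$, enlarge (3) to the polytope

$$I_h(d)=\big\{y\in[-2\sqrt k,2\sqrt k]^k:\ (y-\hat m(d_j))\cdot(d-d_j)\le\|d-d_j\|^2+2h^2\text{ for all }j\big\}.$$

The *volume design* $Q_h$ is the distribution on $\mathcal D$ with density proportional to $\operatorname{vol}I_h(d)$. If this function integrates to zero, let $Q_h$ be uniform.

**Theorem 3.1.** Let $m\in\mathcal S$ and $0<h\le\sqrt k$. Suppose $\mathcal D_0$ has mesh $h$ and $\max_j\|\hat m(d_j)-m(d_j)\|\le h$. Then for every $a\in\mathcal D$ and $0<\varepsilon\le h$,

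$$Q_h\{d:v_m(d)\ge v_m^*-\varepsilon\}\ \ge\ c\,\frac{\varepsilon^{2k-1}}{h^{k-1}}.$$

The difficulty is that the $\varepsilon$-optimal treatments may form a needle of length $\varepsilon$ and width $\varepsilon^2$, which the pilot will usually miss. However, a needle can be thin only where demand changes sharply across it, and there the bounds on demand are wide. The theorem follows from two lemmas, both under its hypotheses.

**Lemma 3.2.** $\int_{\mathcal D}\operatorname{vol}I_h(d)\,\mathrm dd\le Ch^k$.

**Lemma 3.3.** For every $d_0\in\mathcal D$ and $0<\varepsilon\le h\wedge\frac14$,

$$\int_{\{v_m\ge v_m(d_0)-13k\varepsilon\}}\operatorname{vol}I_h(d)\,\mathrm dd\ \ge\ c\,h\,\varepsilon^{2k-1}.$$

The estimation error need not be known. Suppose $\mathcal D_0$ has mesh $h_0\le1$. Let $\bar Q$ be the average of $Q_h$ over the $L=1+\lfloor\log_2(\sqrt k/h_0)\rfloor$ values $h=2^{-l}\sqrt k$ in $[h_0,\sqrt k]$. A *menu* is a list of $J$ treatments. Define

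$$\Phi(s)=\Big(\frac{Ls^{k-1}}{J}\Big)^{\frac1{2k-1}}+\Big(\frac LJ\Big)^{\frac1k}.$$

**Corollary 3.4.** Let $D^1,\dots,D^J$ be independent draws from $\bar Q$. For every $m\in\mathcal S$,

$$E\Big[v_m^*-\max_j v_m(D^j)\Big]\le C\,\Phi\Big(h_0\vee\max_{d\in\mathcal D_0}\|\hat m(d)-m(d)\|\Big).$$

Without covariates, the procedure is now complete. Estimate takeup at the pilot arms by sample means, draw a menu from $\bar Q$, randomize the second wave over the menu, and deploy the arm that performs best.

## 4 Regret convergence

I now restore the covariates. The upper bound limits the complexity of $\Pi$, and the lower bounds require that complexity to be present.

**Assumption 4.1.** For each coordinate $l$, the sets $\{(x,s):s<\pi_l(x)\}$, $\pi\in\Pi$, have VC dimension at most $V$, where $V\ge1$.

**Assumption 4.2.** There are $V$ covariate values on which $\Pi$ realizes every map into $\mathcal D$.

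Both hold for unrestricted policies on $V$ strata. Both also hold for rules that are linear in $V$ linearly independent features and truncated to $\mathcal D$.

Let $1\le J_1\le J_2$, $0\le N_1\le N_2$ and $N_2\ge V$, and define $h$ and $r$ by (1). These inequalities imply $r\le h\le1$.

**Theorem 4.1.** Under Assumptions 2.1 and 4.1, for every $a\in\mathcal D$,

$$\mathcal R\le C\,r\log(e/r).$$

The bound is attained by an experiment with at most $J_1$ pilot arms in total. Its second wave randomizes uniformly over a menu of at most $J_2$ treatments at each covariate value, and $\hat\pi$ selects from those menus.

**Theorem 4.2.** Let $a=0$, and let Assumptions 2.1 and 4.2 hold.

(i) $\mathcal R\ge c\,r$.

(ii) Consider sequential experiments with $N\ge V$ subjects and at most $J$ distinct treatments per covariate value, in which each treatment may depend on all earlier outcomes. Every such experiment and estimator has maximum expected regret at least
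$$c\,\big[J^{-1/k}\vee(V/N)^{1/(k+2)}\big].$$

(iii) The bound $\mathcal R\ge c\,(h^{k-1}/J_2)^{1/(2k-1)}$ remains true when each $-m_P(\cdot,x)$ must be a subgradient of a convex function, as it is under quasilinear utility.

Since $r\le h$, two equal waves attain the bound in (ii) up to a logarithm. Part (iii) shows that Slutsky symmetry does not reduce the cost of partial identification. I do not claim that the sampling term is sharp under that additional restriction.

The obstacle to proving Theorem 4.1 is that $m_P(d,x)$ cannot be estimated uniformly well without restrictions across $x$. The next lemma shows that good menus can be found anyway.

**Lemma 4.3.** Let $\Pi_0$ be a finite class of finite-valued policies. Suppose the pilot assigns $N_1$ subjects independently and uniformly to a support with at most $n$ points and mesh $h_0\le1$. There is a randomized rule that maps the pilot data to menus $(d^1(x),\dots,d^J(x))$ and, for each $\pi\in\Pi_0$, to a policy $\tilde\pi(x)=d^{j_\pi(x)}(x)$, such that

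$$W_P(\pi)-E_P[W_P(\tilde\pi)]\le C\,\Phi(\bar h),\qquad \bar h=h_0+\Big(1\wedge\sqrt{n\log|\Pi_0|/N_1}\Big),$$

for every $\pi\in\Pi_0$ and every $P$ satisfying Assumption 2.1. The minimum is read as $1$ if $N_1=0$.

The idea is to put a prior on the pair $(P,\pi)$. The pilot carries at most $\log|\Pi_0|$ units of information about $\pi$. At some point in the pilot, therefore, predicted demand would barely change if $\pi$ were revealed. Corollary 3.4 then applies with one prediction in the role of $\hat m$ and the other in the role of $m$. The resulting rule solves a finite game, and I make no claim that it is efficient to compute.

## 5 Application to subsidies and contracts

Table 1 gives the resources that are necessary and sufficient for regret $\varepsilon$. It assumes the conditions of Theorems 4.1 and 4.2 and omits constants and logarithms.

**Table 1. Cost of attaining regret $\varepsilon$**

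| Prices | Arms, one wave | Arms, two or more waves | Subjects, one wave | Subjects, two or more waves |
|---|---|---|---|---|
| $1$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $V\varepsilon^{-3}$ | $V\varepsilon^{-3}$ |
| $2$ | $\varepsilon^{-3}$ | $\varepsilon^{-2}$ | $V\varepsilon^{-5}$ | $V\varepsilon^{-4}$ |
| $3$ | $\varepsilon^{-5}$ | $\varepsilon^{-3}$ | $V\varepsilon^{-7}$ | $V\varepsilon^{-5}$ |
| $k$ | $\varepsilon^{-(2k-1)}$ | $\varepsilon^{-k}$ | $V\varepsilon^{-(2k+1)}$ | $V\varepsilon^{-(k+2)}$ |

A single connection subsidy is the one case in which staging the experiment leaves the exponents unchanged. With several subsidies, even a pilot of negligible relative size helps. For fixed $V$, enough arms and $N_1=N_2^\alpha$ with $0\le\alpha\le1$, the exponent of $1/N_2$ in regret is

$$\frac1{2k+1}\Big(1+\alpha\,\frac{k-1}{k+2}\Big).$$

The upper bound also covers hidden-action contracts with a risk-neutral agent. Suppose there are $k$ outcomes besides an unpaid null outcome, with payments $f\in[0,1]^k$ and values $b\in[0,1]^k$. Set $d=\mathbf 1-f$ and $a=\mathbf 1-b$, and let $Y$ indicate the outcome. Optimization by the agent implies (2). Two batches totaling $\varepsilon^{-(k+2)}$ observations, up to logarithms, therefore yield expected regret $\varepsilon$. This is the sample size implied by the fully sequential guarantee of Ai, Simchi-Levi and Zhong (2026).

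## 6 Conclusion

Under the law of demand alone, bounds on untested prices improve the worst-case rate when they are used to direct further experimentation. One wave aimed at the treatments with the largest identified sets matches any sequential design up to a logarithm. It remains open whether that logarithm can be removed, what the rate is when the pilot exceeds the second wave, and whether the design with covariates can be computed efficiently.

## Appendix A: Proofs of Theorems 3.1 and 4.1

### A.1 Intermediate results

The first three lemmas collect known facts.

**Lemma A.1** (John; Rogers and Shephard; Mahler; see Schneider, 2014, Ch. 10). Let $K\subset\mathbb R^k$ be a convex body.

(a) $K$ contains an ellipsoid of volume at least $k^{-k}\operatorname{vol}K$.

(b) $\operatorname{vol}(K-K)\le4^k\operatorname{vol}K$.

(c) If $K=-K$, then $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\ge c$, where $K^\circ=\{w:w\cdot z\le1\text{ for all }z\in K\}$.

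**Lemma A.2** (Blumer et al., 1989). Let $\Gamma(n)$ be the largest number of subsets that a class of sets picks out of $n$ points.

(a) If the class has VC dimension at most $V\le n$, then $\Gamma(n)\le(en/V)^V$.

(b) The probability that $n$ independent draws miss some member of mass greater than $s$ is at most $2\Gamma(2n)2^{-ns/2}$.

Ellipsoids have VC dimension at most $C$. Applying the lemma to uniform draws gives the mesh bound stated in Section 2.2.

**Lemma A.3.**

(a) (Blackwell and Girshick, 1954, Ch. 2.) In a game with bounded loss in which the minimizer has finitely many pure strategies, the minimax loss over mixed strategies is attained. It equals the supremum of the Bayes loss over finitely supported priors.

(b) (van der Vaart and Wellner, 1996, Lemmas 2.2.9–2.2.10.) Consider $M$ averages, each of $n$ i.i.d. terms bounded by $b$ in absolute value and with variance at most $\sigma^2$. Their expected maximal deviation from their means is at most $C[\sigma\sqrt{\log(2M)/n}+b\log(2M)/n]$.

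For $0<\eta\le1/2$, let $\rho_\eta(d)$ be $(1-\eta)d+\eta a$ with each coordinate rounded up to a multiple of $1/\lceil\eta^{-2}\rceil$.

**Lemma A.4.** For all $m\in\mathcal S$ and $d\in\mathcal D$, $v_m(\rho_\eta(d))\ge v_m(d)-3k\eta$.

*Proof.* Write $d'=\rho_\eta(d)=d+\eta(a-d)+z$, where $\|z\|\le\sqrt k\eta^2$, and let $\Delta=m(d')-m(d)$. By (2), $(d-a)\cdot\Delta\ge z\cdot\Delta/\eta\ge-k\eta$. Hence $v_m(d')-v_m(d)=(d-a)\cdot\Delta+(d'-d)\cdot m(d')\ge-3k\eta$. ∎

The next lemma is the main step. Around each treatment it constructs a cell whose volume, multiplied by that of the enlarged identified set, is bounded below.

**Lemma A.5.** Assume the hypotheses of Theorem 3.1. Let $0<t\le h^2$, and suppose $d+\frac{t}{2\sqrt k}B\subset\mathcal D$. There is a convex set $H=-H\subset\frac t{4h}B$ of positive volume, with $d+H\subset\mathcal D$, such that for all $z\in H$,

$$z\cdot(m(d)-m(d+z))\le\tfrac52t\qquad\text{and}\qquad \operatorname{vol}I_h(d+z)\cdot\operatorname{vol}H\ge ct^k.$$

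*Proof.* On $\mathcal D-d$, define $g(z)=m(d)-m(d+z)$ and $\psi(z)=g(z)\cdot z+h\|z\|$. Then $g(0)=0$ and

$$(g(z)-g(z'))\cdot(z-z')\ge0. \tag{4}$$

In particular, $h\|z\|\le\psi(z)\le2\sqrt k\|z\|$. Let

$$S=\{EA:\ A\text{ is a finite-valued random vector in }\mathcal D-d\text{ with }E\psi(A)\le t\}.$$

This is a convex subset of $\mathcal D-d$, and $\frac t{2\sqrt k}B\subset S\subset\frac thB$. Put

$$H=\tfrac14(S\cap-S),\qquad K=tS^\circ\subset2\sqrt kB.$$

We have $(S\cap-S)^\circ=\operatorname{conv}(S^\circ\cup-S^\circ)\subset S^\circ-S^\circ$. Taking closures changes neither polars nor volumes, so Lemma A.1(b,c) gives

$$\operatorname{vol}K\cdot\operatorname{vol}H\ge ct^k. \tag{5}$$

*First inequality.* Let $\zeta\in S\cap-S$. Choose independent $A$ and $A'$ as in the definition of $S$, with means $\zeta$ and $-\zeta$. Then $E[g(A)\cdot A]\le t$ and $E[g(A')\cdot A']\le t$. Set $q=Eg(A)$ and $q'=Eg(A')$.

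Take expectations in (4) for three pairs: $(A,A')$, two independent copies of $A'$, and $(A,\zeta/2)$. This gives, respectively,

$$2t+q\cdot\zeta-q'\cdot\zeta\ge0,\qquad t+q'\cdot\zeta\ge0,\qquad g(\zeta/2)\cdot\zeta/2\le t-q\cdot\zeta/2.$$

The first two imply $q\cdot\zeta\ge-3t$. The third then yields

$$g(z)\cdot z\le\tfrac52t\quad\text{for all }z\in2H. \tag{6}$$

*Second inequality.* Let $w\in K$ and $\xi\in\mathcal D-d$. Take $A=\xi$ with probability $t/(t+\psi(\xi))$, and $A=0$ otherwise. Its mean lies in $S$, so $w\cdot\xi\le t+\psi(\xi)$. Equivalently,

$$(w-g(\xi))\cdot(-\xi)\ge-t-h\|\xi\|. \tag{7}$$

For $z\in H$, put $\bar w=(w+g(2z))/2$. Expanding verifies the identity

$$(\bar w-g(\xi))\cdot(z-\xi)=\tfrac12(w-g(\xi))\cdot(-\xi)+\tfrac12(g(2z)-g(\xi))\cdot(2z-\xi)-\tfrac14(g(2z)-w)\cdot2z.$$

The second term on the right is nonnegative by (4). Since $-4z\in S$, we have $-w\cdot2z\le t/2$. With (6), this makes the third term at least $-3t/4$. Using (7) and $h\|z\|\le t/4$,

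$$(\bar w-g(\xi))\cdot(z-\xi)\ge-\tfrac h2\|z-\xi\|-\tfrac{11}8t.$$

Now take $\xi=d_j-d$ and $y=m(d)-\bar w$, so that $y-m(d_j)=g(\xi)-\bar w$. Allowing for the estimation error,

$$(y-\hat m(d_j))\cdot(d+z-d_j)\le\tfrac32h\|d+z-d_j\|+\tfrac{11}8h^2\le\|d+z-d_j\|^2+2h^2.$$

Moreover, $y=\frac12(m(d)+m(d+2z))-\frac12w$ has norm at most $2\sqrt k$. Thus $I_h(d+z)$ contains a translate of $-K/2$, and (5) completes the proof. ∎

### A.2 Proof of Lemma 3.2

Change variables from $(d,y)$ to $(d,w)$, where $w=d-y$. This preserves volume, and $w$ ranges over a bounded set. Let $w_j=d_j-\hat m(d_j)$. The constraints defining $I_h$ imply that $d$ lies in the convex set

$$\Lambda(w)=\{d\in\mathcal D:(w_j-w)\cdot(d-d_j)\le2h^2\text{ for all }j\}.$$

By Fubini's theorem and Lemma A.1(a), it suffices to show that every ellipsoid $o+\mathcal E\subset\Lambda(w)$, with $\mathcal E$ centered at zero, has volume at most $Ch^k$.

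We may assume $\operatorname{vol}\mathcal E\ge(8h)^k$. Let $b$ be a longest vector in $\mathcal E$. The two ellipsoids $o\pm b/2+\mathcal E/8$ contain pilot treatments $d_\pm$. Their difference $\Delta=d_+-d_-$ lies in $b+\mathcal E/4$. Therefore $\|\Delta\|\ge\frac34\|b\|$, and

$$d_\pm\pm\Delta/4\ \in\ o+\tfrac{15}{16}\mathcal E\ \subset\ \Lambda(w).$$

Evaluate the constraint for $d_+$ at $d_++\Delta/4$ and the constraint for $d_-$ at $d_--\Delta/4$. Adding them and using (2),

$$16h^2\ge(w_+-w_-)\cdot\Delta\ge\|\Delta\|^2-2h\|\Delta\|.$$

Hence $\|\Delta\|\le6h$ and $\|b\|\le8h$, so $\mathcal E\subset8hB$. ∎

### A.3 Proof of Lemma 3.3

Let $a'=(1-2\varepsilon)a+\varepsilon\mathbf 1$. Then $a'+\varepsilon B\subset\mathcal D$ and $\|a'-a\|\le\sqrt k\varepsilon$. Within distance $2\varepsilon$ of $a'$ we have $|v_m|\le3k\varepsilon$. If $\|d_0-a'\|<2\varepsilon$, replace $d_0$ by a point of $\mathcal D$ at distance exactly $2\varepsilon$ from $a'$. This lowers $v_m(d_0)$ by at most $6k\varepsilon$.

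It therefore suffices to prove the claim with $7k$ in place of $13k$ when $\ell=\|a'-d_0\|\ge2\varepsilon$. Let $\theta=(a'-d_0)/\ell$ and $t=\varepsilon^2$.

For $s\in[\varepsilon,2\varepsilon]$, put $d=d_0+s\theta$. By convexity, $\mathcal D$ contains the ball around $d$ of radius $s\varepsilon/\ell\ge t/\sqrt k$. Let $H$ be the set given by Lemma A.5.

For $z\in H$, let $\Delta_\pm=m(d\pm z)-m(d_0)$. By (2), $\Delta_\pm\cdot(s\theta\pm z)\le0$. Adding these inequalities and applying Lemma A.5 to $z$ and $-z$,

$$s\,\theta\cdot(\Delta_++\Delta_-)\le z\cdot(m(d-z)-m(d+z))\le5t.$$

For at least one sign, then, $\theta\cdot\Delta_\pm\le\frac52\varepsilon$. For that sign, since $\|s\theta\pm z\|\le3\varepsilon$,

$$v_m(d\pm z)-v_m(d_0)=-\ell\,\theta\cdot\Delta_\pm+(a'-a)\cdot\Delta_\pm+(s\theta\pm z)\cdot m(d\pm z)\ge-7k\varepsilon.$$

So at least half of the cell $d+H$, by volume, lies in the region of integration. By Lemma A.5, it contributes at least $c\varepsilon^{2k}$ to the integral.

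Finally, take $s=\varepsilon+jt/h$ for integers $0\le j\le h/\varepsilon$. Each cell lies within $t/(4h)$ of its center, so the cells are disjoint. There are at least $h/\varepsilon$ of them. ∎

### A.4 Proofs of Theorem 3.1 and Corollary 3.4

For the theorem, choose $d_0$ with $v_m(d_0)\ge v_m^*-\varepsilon/2$. Apply Lemma 3.3 with $\varepsilon/(26k)$ in place of $\varepsilon$, and divide by the bound in Lemma 3.2.

For the corollary, let $s\le\sqrt k$ be the argument of $\Phi$. For $\varepsilon\le\sqrt k$, one of the $L$ scales lies between $s\vee\varepsilon$ and $2(s\vee\varepsilon)$. The theorem gives

$$\bar Q\{v_m\ge v_m^*-\varepsilon\}\ge\frac cL\min\{\varepsilon^{2k-1}/s^{k-1},\ \varepsilon^k\}.$$

After decreasing $c$, this holds for all $\varepsilon$ up to $2k$, which bounds the loss. The expected loss is therefore at most

$$\int_0^\infty\Big(e^{-cJ\varepsilon^{2k-1}/(Ls^{k-1})}+e^{-cJ\varepsilon^k/L}\Big)\,\mathrm d\varepsilon\le C\Phi(s).\qquad∎$$

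### A.5 Proof of Lemma 4.3

*Reduction to a finite game.* Replace $X$ by the finite-valued profile $Z=(\pi(X))_{\pi\in\Pi_0}$. Averaging preserves (2), so $m_P(\cdot,z)=E_P[m_P(\cdot,X)\mid Z=z]$ lies in $\mathcal S$. Replace each pilot outcome $Y_i$ by a random $\tilde Y_i\in\{0,1\}^k$ with conditional mean $Y_i$, and write $O_i=(Z_i,D_i,\tilde Y_i)$. Restrict menus to the range of $\rho_\eta$, where $\eta$ is small enough that $3k\eta\le\Phi(\bar h)$.

There are now finitely many deterministic rules mapping pilot data to menus and selectors $j_\pi$, viewed as functions of $z$. Let nature choose $(P,\pi)$, with loss $W_P(\pi)-E_PW_P(\tilde\pi)$. By Lemma A.3(a), it suffices to bound the Bayes loss for each finitely supported prior on $(P,\pi)$.

*Two predictions of demand.* Fix such a prior. Let $\mathcal F_i=\sigma(O_1,\dots,O_{i-1},Z_i)$, and define

$$\mu_i=E[m_P(\cdot,Z_i)\mid\mathcal F_i,\pi],\qquad\bar\mu_i=E[m_P(\cdot,Z_i)\mid\mathcal F_i].$$

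Both belong to $\mathcal S$. The treatment $D_i$ is independent of $(P,\pi,\mathcal F_i)$. Hence the conditional mean of $\tilde Y_i$ is $\mu_i(D_i)$ given $(\mathcal F_i,D_i,\pi)$, and it is $\bar\mu_i(D_i)$ given $(\mathcal F_i,D_i)$. Pinsker's inequality and the chain rule for mutual information give

$$\frac2k\sum_{i=1}^{N_1}E\|\mu_i(D_i)-\bar\mu_i(D_i)\|^2\le\sum_{i=1}^{N_1}\mathrm I(\pi;\tilde Y_i\mid\mathcal F_i,D_i)\le\log|\Pi_0|.$$

Since $D_i$ is uniform on at most $n$ points, some index $i$, depending only on the prior, satisfies

$$E\max_{d\in\mathcal D_0}\|\mu_i(d)-\bar\mu_i(d)\|\le\sqrt k\Big(1\wedge\sqrt{n\log|\Pi_0|/N_1}\Big). \tag{8}$$

If $N_1=0$, take $i=1$ with $Z_1$ a fictitious draw. Then (8) is trivial.

*A rule for this prior.* Use only $O_1,\dots,O_{i-1}$. For each $z$, compute $\bar\mu_i$ as if $Z_i=z$. Draw $J$ treatments from the distribution $\bar Q$ built with $\hat m=\bar\mu_i$, and round them by $\rho_\eta$. For each $\pi$, let $j_\pi(z)$ maximize the corresponding $v_{\mu_i}$ over this menu. Choices on events of prior probability zero are arbitrary.

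Given $(P,\pi)$, the variable $Z_i$ is a fresh draw that is independent of the rule's output. Because $v_m$ is linear in $m$, the Bayes loss equals

$$E\Big[v_{\mu_i}(\pi(Z_i))-\max_jv_{\mu_i}(d^j(Z_i))\Big].$$

Apply Corollary 3.4 and Lemma A.4 conditionally on $(\mathcal F_i,\pi)$, with $m=\mu_i$. By (8) and the concavity of $\Phi$, the loss is at most $C\Phi(\bar h)$. ∎

### A.6 Proof of Theorem 4.1

Regret never exceeds $2k$, so assume $r\le1/2$. Put $\lambda=\log(e/r)$.

*Step 1: a finite class.* Set aside $n_0=\lceil V/r\rceil$ second-wave subjects, using only their covariates. By (1) and $r\le h$, we have $N_2\ge Vr^{-(k+2)}$, so $n_0\le N_2/2$.

The value $\rho_r(\pi(x))$ is determined by comparing each $\pi_l(x)$ with $M=\lceil r^{-2}\rceil$ fixed thresholds. By Lemma A.2(a), the rounded class has at most $(2en_0M/V)^{kV}\le e^{CV\lambda}$ restrictions to any $2n_0$ points. Let $\Pi_0$ contain one rounded policy for each restriction to the $n_0$ covariates. Then $\log|\Pi_0|\le CV\lambda$.

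Fix $\pi\in\Pi$, and let $\pi^0\in\Pi_0$ agree with $\rho_r\circ\pi$ at those covariates. Apply Lemma A.2(b) to the sets on which a rounded policy differs from $\rho_r\circ\pi$, and integrate over $s$. The expected mass of $\{\pi^0\ne\rho_r\circ\pi\}$ is at most $CV\lambda/n_0\le C\lambda r$. With Lemma A.4,

$$E\,W_P(\pi^0)\ge W_P(\pi)-C\lambda r. \tag{9}$$

*Step 2: the pilot.* Take

$$n=\lfloor h^{-k}\rfloor\le J_1,\qquad J=\lfloor h^{k-1}r^{-(2k-1)}\rfloor\le J_2.$$

Choose a support of at most $n$ points with mesh $h_0$, where $h\le h_0\le1\wedge Ch\lambda$. Then $L\le C\lambda$. If $h<1$, we have $N_1\ge Vh^{-(k+2)}$. In all cases, therefore, $\bar h\le Ch\lambda$.

Since $J\ge\frac12h^{k-1}r^{-(2k-1)}\ge\frac12r^{-k}$, it follows that $\Phi(\bar h)\le C\lambda r$. Lemma 4.3, applied conditionally on the set-aside covariates, gives

$$E\,W_P(\widetilde{\pi^0})\ge E\,W_P(\pi^0)-C\lambda r. \tag{10}$$

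*Step 3: the second wave.* Assign $D_i=d^{A_i}(X_i)$, with the $A_i$ independent and uniform on $\{1,\dots,J\}$. For each $\pi'\in\Pi_0$, estimate $W_P(\tilde\pi')$ by the average of

$$J\,\mathbf 1\{A_i=j_{\pi'}(X_i)\}\,u(D_i,Y_i)$$

over the remaining $N_2-n_0$ subjects. Given the menus and selectors, these terms are i.i.d. and unbiased. They are bounded by $kJ$ and have variance at most $k^2J$.

Let $\hat\pi$ be the policy $\tilde\pi'$ with the largest estimate. Since $JV/N_2\le r^2$, Lemma A.3(b) gives

$$E\,W_P(\hat\pi)\ge E\,W_P(\widetilde{\pi^0})-C(\sqrt\lambda\,r+\lambda r^2).$$

Combine this with (9) and (10), and take the supremum over $\pi$. ∎

## Appendix B: Proof of Theorem 4.2

Let $X$ be uniform on the $V$ values in Assumption 4.2. Regret is then the average of the regrets at those values. Let outcomes have independent Bernoulli coordinates. All means below lie in $[1/8,3/4]^k$, so the Kullback–Leibler divergence between two outcome distributions is at most $C$ times the squared distance between their means.

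The baseline demand $m_0$ has coordinates $1/(4\max\{d_l,1/2\})$. Its utility is at most $k/4$, with equality on $[1/2,1]^k$. Its Jacobian is diagonal and nonpositive, with diagonal entries at most $-1/4$ inside that cube. A Lipschitz map satisfies (2) if the quadratic form of its Jacobian is nonpositive almost everywhere.

Throughout, $o$ is uniform on $[5/8,7/8]^k$ and $\theta=o/\|o\|$. Write $d=o+s\theta+z$ with $z\perp\theta$.

### B.1 Proof of part (i)

The construction hides a steep change in demand from the pilot, and hides a profitable needle inside it from the second wave.

*The demand systems.* Let $\gamma\le1/8$, $\varepsilon\le\gamma/8$ and $\delta=\varepsilon^2/\gamma$. For $\sigma=\pm1$, define

$$\phi=(\gamma-\|d-o\|)_+,\qquad G=\frac z{\max\{\|z\|,\delta\}},\qquad \chi_\sigma=\Big(\varepsilon-|s-\sigma\varepsilon|-\frac\varepsilon\delta\|z\|\Big)_+,$$

$$m_{o,\sigma}=m_0+\tfrac1{12}(\chi_\sigma\theta-\phi G).$$

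The needles $U_\sigma=\{\chi_\sigma>0\}$ are disjoint. On them, $\|z\|<\delta$, $\|d-o\|\le3\varepsilon$ and $\phi\ge\gamma/4$.

To check (2), write a direction as $\xi=\xi_s\theta+\xi_z$ with $\xi_z\perp\theta$. The quadratic form of the Jacobian of $-\phi G$ is at most $\|\xi\|^2-\phi\,\xi^\top(DG)\xi$. The map $G$ projects $z/\delta$ onto a ball, so $\xi^\top(DG)\xi\ge0$. On the needles this expression equals $\|\xi_z\|^2/\delta$.

The quadratic form for $\chi_\sigma\theta$ vanishes almost everywhere off $U_\sigma$. On $U_\sigma$ it is at most

$$\xi_s^2+\frac\varepsilon\delta|\xi_s|\,\|\xi_z\|\le2\xi_s^2+\frac\gamma{4\delta}\|\xi_z\|^2.$$

The two forms sum to at most $3\|\xi\|^2$, and the perturbation is supported in $[1/2,1]^k$. Hence $m_{o,\sigma}\in\mathcal S$.

Put $p=\varepsilon\delta^{k-1}=\varepsilon^{2k-1}/\gamma^{k-1}$. The family has four properties.

(a) $m_{o,\sigma}=m_0$ outside $o+C\gamma B$, and $\|m_{o,\sigma}-m_0\|\le C\gamma$.

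(b) Every $d\notin U_\sigma$ has regret at least $c\varepsilon$ under $m_{o,\sigma}$.

(c) $m_{o,+}=m_{o,-}$ outside $U_+\cup U_-$, and any fixed $d$ lies in that union with probability at most $Cp$ over $o$.

(d) $\|m_{o,+}-m_{o,-}\|\le C\varepsilon$.

Properties (a) and (d) are immediate. For (b), note that $d\cdot G=z\cdot G\ge0$, so utility is at most $k/4$ off $U_\sigma$. At $o+\sigma\varepsilon\theta$ it is at least $k/4+\varepsilon/24$. For (c), suppose $d$ lies in a needle. Then $o$ is within $3\varepsilon$ of $d$, and its distance from the line $\mathbb Rd$ is $\|o\|\|z\|/\|d\|\le2\delta$. Such points $o$ occupy volume at most $Cp$.

*The testing argument.* Draw $(o,\sigma)$ independently for each covariate value, with $\sigma$ uniform. Fix one value $x$, the parameters at the other values, and the seed. Let $\mathbb P_{o,\sigma}$ be the law of all the data. Let $\mathbb P'_{o,\sigma}$ be the law when the pilot outcomes at $x$ are instead generated by $m_0$.

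These laws have the same second-wave distribution given the covariates and pilot data. Pilot treatments do not depend on $o$. By (a), the total variation distance satisfies

$$E_o\,\mathrm{TV}(\mathbb P_{o,\sigma},\mathbb P'_{o,\sigma})\le C\min\Big\{J_1\gamma^k,\ \sqrt{N_1\gamma^{k+2}/V}\Big\}. \tag{11}$$

The first bound is a union bound for the event that some pilot arm at $x$ meets the perturbation. The second is Pinsker's inequality, since $N_1/V$ pilot subjects have covariate $x$ in expectation.

Under $\mathbb P'_{o,\sigma}$, the joint law of the covariates, pilot data and second-wave treatments does not depend on $(o,\sigma)$. The same reasoning with (c) and (d) gives

$$E_o\,\mathrm{TV}(\mathbb P'_{o,+},\mathbb P'_{o,-})\le C\min\Big\{J_2p,\ \sqrt{N_2p\,\varepsilon^2/V}\Big\}. \tag{12}$$

By (1),

$$\min\{J_1h^k,\ N_1h^{k+2}/V\}\le1,\qquad \min\{J_2r^{2k-1},\ N_2r^{2k+1}/V\}=h^{k-1}.$$

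Take $\gamma=c_1h$, with $c_1$ small enough that (11) is at most $1/6$. Then take $\varepsilon=c_2r$, with $c_2\le c_1/8$ small enough that (12) is at most $1/6$. This choice is admissible because $r\le h$.

It follows that $E_o\mathrm{TV}(\mathbb P_{o,+},\mathbb P_{o,-})\le1/2$. Since the needles are disjoint, $\hat\pi(x)\notin U_\sigma$ with probability at least $1/4$. Apply (b) and average over $x$. ∎

### B.2 Proof of part (ii)

For $\varepsilon\le1/8$, let $m_o$ add $\frac14(\varepsilon-\|d-o\|)_+$ to the first coordinate of $m_0$. Then $m_o\in\mathcal S$, and every treatment outside $o+\varepsilon B$ has regret at least $\varepsilon/8$.

Draw $o$ independently across covariate values and fix $x$ as before. Let $\mathbb P_o$ and $\mathbb P_0$ be the laws of the data when demand at $x$ is $m_o$ and $m_0$, respectively. The two experiments can be coupled until a treatment at $x$ enters $o+\varepsilon B$. This coupling, the chain rule for $\mathrm{KL}(\mathbb P_0\|\mathbb P_o)$ and Pinsker's inequality give

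$$E_o\mathrm{TV}(\mathbb P_0,\mathbb P_o)\le C\min\Big\{J\varepsilon^k,\ \sqrt{N\varepsilon^{k+2}/V}\Big\}.$$

Also, $E_o\mathbb P_0(\hat\pi(x)\in o+\varepsilon B)\le C\varepsilon^k$. Take $\varepsilon$ to be a small multiple of $J^{-1/k}\vee(V/N)^{1/(k+2)}$. Then $\hat\pi(x)$ misses $o+\varepsilon B$ with probability at least $1/2$ under the prior. Average over $x$. ∎

### B.3 Proof of part (iii)

Only the second bound in (12) used property (d). It therefore suffices to construct subgradient demands satisfying (a)–(c), and to repeat the testing argument with $\varepsilon=c_2(h^{k-1}/J_2)^{1/(2k-1)}$.

Write $m_0=-\nabla F_0$. The function $F_0$ is convex, and strongly convex on $[1/2,1]^k$. On that cube, let $\tau=\log(d\cdot\theta/\|o\|)$ and $\zeta=z/(d\cdot\theta)$. Their first two derivatives are bounded by $C$, and

$$d\cdot\nabla\tau=1,\qquad d\cdot\nabla\|\zeta\|^2=0,\qquad d\cdot\nabla\|z\|=\|z\|. \tag{13}$$

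Let $f(\tau)=3\gamma^2-\tau^2$ for $\tau\le\gamma/2$, and continue $f$ linearly with slope $-\gamma$. Put $\tau_\sigma=\gamma+2\sigma\varepsilon$ and

$$\Psi=\max\big\{0,\ \ f(\tau)-\|\zeta\|^2+\gamma\|z\|,\ \ f(\tau)-\|\zeta\|^2+\varepsilon^2-(\tau-\tau_\sigma)^2\big\}.$$

The last two pieces are negative unless $|\tau|$ and $\|\zeta\|$ are at most $C\gamma$. For small $\gamma$, then, $\Psi$ is supported in $o+C\gamma B\subset(1/2,1)^k$ and can be extended by zero.

Each piece becomes convex after adding $C\|d\|^2$. So $F_0+\beta\Psi$ is convex on $\mathcal D$ for a small $\beta>0$ depending only on $k$. Define $m_{o,\sigma}=m_0-\beta\nabla\Psi$, using the gradient of the first active piece and setting $\nabla\|z\|=0$ at $z=0$. Then $-m_{o,\sigma}$ is a subgradient of $F_0+\beta\Psi$. Since $\|\nabla\Psi\|\le C\gamma$, property (a) holds.

Let $U_\sigma=\{d\in[1/2,1]^k:\gamma\|z\|\le\varepsilon^2-(\tau-\tau_\sigma)^2\}$. These two sets are disjoint. Off $U_\sigma$ the third piece is inactive, so (13) and $f'\ge-\gamma$ bound utility by $k/4+\beta\gamma$. At $z=0$ and $\tau=\tau_\sigma+\varepsilon/2$, only the third piece is active and utility is $k/4+\beta(\gamma+\varepsilon)$. This proves (b).

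Finally, the two demands agree off $U_+\cup U_-$. If a fixed $d$ lies in that union, then $\|z\|\le\delta$ and $|\tau-\gamma|\le3\varepsilon$. So $o$ is within $2\delta$ of the line $\mathbb Rd$, and $\|o\|$ is within $C\varepsilon$ of $e^{-\gamma}\|d\|$. This event has probability at most $Cp$, which proves (c). ∎
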